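# A SHORT CALCULUS PROOF OF THE QUASI-KY FAN MINIMAX INEQUALITY FOR CORRESPONDENCES WITH OPEN LOWER SECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of J. Liu's existence theorem for the quasi-Ky Fan minimax inequality on a compact convex subset of a Hausdorff topological vector space. The hypotheses are unchanged: a 0-diagonally quasi-concave function, constraints with non-empty convex values and a closed fixed point set, and open lower sections for the constraint and improvement correspondences. The proof uses compactness and undergraduate analysis, and it does not quote the Brouwer, Sperner, KKM or Fan–Browder theorems. It also yields Liu's non-compact version, characterization of solvability, and strong Nash equilibrium theorem for games with preferences, each under the original assumptions. An example shows that Liu's further claim, that continuous quasi-concave payoffs guarantee a strong Nash equilibrium, is false.

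**Keywords.** Change of variables; Generalized games; Quasi-Ky Fan minimax inequality; Strong Nash equilibrium.

## 1. Introduction

Fan's minimax inequality [1] underlies many existence results for variational inequalities and games. When the feasible set depends on the unknown point, one obtains the quasi-Ky Fan minimax inequality, also called the quasi-equilibrium problem; see Scalzo [2]. Liu [3, Theorem 2.3] proved an existence theorem for this problem without assuming local convexity. We take it as the main theorem of [3], since the existence results there for quasi-variational inequalities and games rest on it and on its non-compact variant.

Liu's proof glues the constraint correspondence to the convex hull of the improvement correspondence. It then applies a lemma of Yannelis and Prabhakar [4] and the Fan–Browder theorem [5]. For related results in finite dimensions, Castellani, Giuli and Pappalardo [6] and Cotrina, Hantoute and Svensson [7] combine such a gluing with Michael's selection theorem and a fixed point theorem. Hai and Khanh [8] treat quasi-equilibrium problems through Fan's KKM lemma. Each of these arguments leaves its difficult step to a quoted theorem at least as strong as Brouwer's.

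This paper does three things: (1) it proves [3, Theorem 2.3], including that difficult step, in three short arguments; (2) it derives the non-compact version, the characterization of solvability, and [3, Theorem 4.1] under their original hypotheses; and (3) it gives a counterexample to [3, Theorems 4.2, 4.3, 5.2, 5.3 and Corollary 4.1]. The simplification comes from the fact that the map whose fixed point is needed is ours to construct. We can make it smooth and compactly supported on all of $\mathbb R^m$, and for such a map one change of variables produces a fixed point.

Several ingredients are borrowed. Continuing an integral identity that is polynomial in a small parameter is the idea of Milnor [9] and Rogers [10]. Formula (2.2) at $t=1$, and its use to prove surjectivity, appear in Lax [11]; see also Báez-Duarte [12]. We connect these two ideas by using polynomial test functions. Lemma 2.2 is a form of the Fan–Browder theorem, and the partition of unity in its proof follows Browder [5]. The sets (2.3) come from the familiar gluing in [3, 6, 7, 8]. Our contribution is the shortened complete proof, and we claim neither lemma as a new statement.

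## 2. Solutions of Quasi-Ky Fan Minimax Inequalities

Throughout, $X$ is a non-empty convex subset of a real Hausdorff topological vector space $V$, and subsets carry the relative topology. Given $\varphi:X\times X\to\mathbb R$ and $K:X\to 2^X$, the *quasi-Ky Fan minimax inequality* asks for $x^*\in X$ such that

$$x^*\in K(x^*)\quad\text{and}\quad \varphi(x,x^*)\le 0\ \text{ for all }x\in K(x^*). \tag{2.1}$$

Write

$$P(z)=\{x\in K(z)\mid\varphi(x,z)>0\},\qquad \Delta=\{z\in X\mid z\in K(z)\}.$$

Then (2.1) says that $x^*\in\Delta$ and $P(x^*)=\emptyset$.

**Definition 2.1.** A correspondence $T$ on $X$ has *open lower sections* if every set $T^{-1}(y)=\{z\in X\mid y\in T(z)\}$ is open. The function $\varphi$ is *0-diagonally quasi-concave* in $x$ if $\min_{x\in A}\varphi(x,z)\le0$ whenever $A\subseteq X$ is finite and $z\in\operatorname{co}A$.

We use the following textbook facts.

- **(A)** A contraction of $\mathbb R^m$ has exactly one fixed point.
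- **(B)** If $g$ is a $C^1$ bijection of $\mathbb R^m$ with $\det Dg>0$, then $\int_B (p\circ g)\det Dg=\int_{g(B)}p$ for every closed ball $B$ and every continuous $p$.
- **(C)** A continuous function on a compact subset of $\mathbb R^m$ is a uniform limit of polynomials.
- **(D)** If open sets $W_1,\dots,W_k\subseteq\mathbb R^m$ cover a compact set $C$, then there are smooth functions $b_i\ge0$ on $\mathbb R^m$, with compact support in $W_i$, such that $\sum_i b_i\le1$ everywhere and $\sum_i b_i=1$ on $C$.
- **(E)** A finite-dimensional subspace of $V$ is linearly homeomorphic to some $\mathbb R^m$.

**Lemma 2.1.** *Every $C^1$ map $f:\mathbb R^m\to\mathbb R^m$ with compact support has a fixed point.*

*Proof.* Let $B$ be a closed ball of positive radius, centered at $0$, that contains the support of $f$. Put $g_t(x)=x-tf(x)$. If $|t|\sup\|Df\|<1$, then $\det Dg_t>0$, and $g_t$ is a bijection of $\mathbb R^m$ by (A) applied to the maps $x\mapsto y+tf(x)$. This bijection fixes every point outside $B$, so $g_t(B)=B$. By (B), for every polynomial $p$,

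$$\int_B p\bigl(x-tf(x)\bigr)\det\bigl(I-tDf(x)\bigr)\,dx=\int_B p(x)\,dx. \tag{2.2}$$

The left side is a polynomial in $t$, so (2.2) also holds at $t=1$. By (C), applied on $B\cup g_1(B)$, it holds at $t=1$ for every continuous $p$.

Take $p(x)=\operatorname{dist}(x,g_1(B))$. The left side is then zero, so $p$ vanishes on $B$. Hence the compact set $g_1(B)$ contains $0$, that is, $x=f(x)$ for some $x$. □

**Lemma 2.2.** *Let $Y$ be a non-empty compact convex subset of a Hausdorff topological vector space, covered by open sets $U_y\subseteq Y$, $y\in Y$. Then some $z\in Y$ satisfies $z\in\operatorname{co}\{y\in Y\mid z\in U_y\}$.*

*Proof.* Choose a finite subcover $U_{y_1},\dots,U_{y_k}$ and put $C=\operatorname{co}\{y_1,\dots,y_k\}\subseteq Y$. Translate so that $0\in C$, and identify the span of $C$ with $\mathbb R^m$ by (E). Choose open sets $W_i\subseteq\mathbb R^m$ with $W_i\cap C=U_{y_i}\cap C$, and take the functions $b_i$ from (D).

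The map $f(x)=\sum_i b_i(x)y_i$ is smooth and compactly supported. Its values lie in $C$, because $0\in C$ and $\sum_i b_i\le1$. By Lemma 2.1 it has a fixed point $z$, necessarily in $C$. Thus $z=\sum_i b_i(z)y_i$ with $\sum_i b_i(z)=1$, and $b_i(z)>0$ implies $z\in W_i\cap C\subseteq U_{y_i}$. □

We can now prove the main theorem.

**Theorem 2.1** ([3, Theorem 2.3]). *Let $X$ be compact, and suppose that*

*(i) $\varphi$ is 0-diagonally quasi-concave in $x$;*

*(ii) $K$ has non-empty convex values and open lower sections;*

*(iii) $P$ has open lower sections;*

*(iv) $\Delta$ is closed.*

*Then problem (2.1) has a solution.*

*Proof.* By (ii)–(iv), the sets

$$U_y=P^{-1}(y)\cup\bigl(K^{-1}(y)\setminus\Delta\bigr),\qquad y\in X, \tag{2.3}$$

are open. A point $z$ outside all of them solves (2.1): it has $P(z)=\emptyset$, and it lies in $\Delta$ because $K(z)\neq\emptyset$.

If there is no such point, Lemma 2.2 gives $z\in\operatorname{co}\{y\mid z\in U_y\}$. For $z\notin\Delta$ this reads $z\in\operatorname{co}K(z)=K(z)$, which is absurd. For $z\in\Delta$ it reads $z\in\operatorname{co}P(z)$, which contradicts (i). □

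The same sets give the non-compact version, for which [3] quotes an additional fixed point theorem.

**Theorem 2.2** ([3, Theorem 2.4]). *Let $X$ be not necessarily compact. Suppose that (i)–(iv) hold, that $\Delta$ is compact, and that*

*(v) there are a compact convex set $X'\subseteq X$ and a non-empty set $X_0\subseteq X'$ for which $D=X\setminus\bigcup_{y\in X_0}K^{-1}(y)$ is compact.*

*Then problem (2.1) has a solution.*

*Proof.* If there is no solution, the open sets (2.3) cover $X$. Choose a finite set $A\subseteq X$ with $D\cup\Delta\subseteq\bigcup_{y\in A}U_y$. Every point of $X\setminus(D\cup\Delta)$ lies in $U_y$ for some $y\in X_0$. Hence $Y=\operatorname{co}(X'\cup A)$ is covered by the sets $U_y\cap Y$, $y\in Y$.

The set $Y$ is compact, being a continuous image of the product of $X'$ and a simplex. Lemma 2.2 therefore gives $z\in\operatorname{co}\{y\mid z\in U_y\}$, which is impossible as before. □

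For $K\equiv X$, Lemma 2.2 also gives a characterization of solvability. Let $\Sigma_n$ be the standard simplex in $\mathbb R^{n+1}$, with vertices $e_0,\dots,e_n$. Condition (a) below is diagonal transfer lower continuity [13], and condition (b) is $\mathscr C$-quasi-concavity [14].

**Theorem 2.3.** *There is $x^*\in X$ with $\varphi(x,x^*)\le0$ for all $x\in X$ if and only if some non-empty compact convex set $D\subseteq X$ has the following properties:*

*(a) if $z\in D$ and $\varphi(x,z)>0$ for some $x\in X$, then there is $x'\in X$ such that $\varphi(x',\cdot)>0$ on a neighborhood of $z$ in $D$;*

*(b) for every finite set $\{x^0,\dots,x^n\}\subseteq X$ there is a continuous map $\sigma:\Sigma_n\to D$ such that $\min\{\varphi(x^i,\sigma(\lambda))\mid\lambda_i>0\}\le0$ for all $\lambda\in\Sigma_n$.*

*When a solution exists, $D$ can be taken to be a single point.*

The proof is in Appendix 1. Replacing $\varphi(x,z)$ by $-\varphi(z,x)$ gives [3, Theorem 2.2], and shows that the fixed point property of $D$ assumed there can be omitted.

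## 3. Existence of Solutions for Variational Inequalities

Given $F:X\to V^*$, put

$$\varphi(x,z)=\langle F(z),z-x\rangle. \tag{3.1}$$

Problem (2.1) then becomes the quasi-variational inequality $QVI(K,F)$: find $x^*\in K(x^*)$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K(x^*)$.

**Corollary 3.1** ([3, Theorems 3.5 and 3.6]). *Suppose that (ii)–(iv) of Theorem 2.1 hold for the function (3.1). If $X$ is compact, or if $\Delta$ is compact and (v) holds, then $QVI(K,F)$ has a solution.*

*Proof.* If $z=\sum_i\lambda_ix_i$ is a convex combination, then $\sum_i\lambda_i\varphi(x_i,z)=0$, so some $\varphi(x_i,z)\le0$. Thus (i) holds automatically, and Theorem 2.1 or 2.2 applies. □

Likewise, Theorem 2.3 applied to (3.1) gives the characterization of solvable variational inequalities in [3, Theorem 3.2]. Taking $\sigma$ affine gives [3, Theorem 3.1].

## 4. Strong Nash Equilibria in Generalized Games

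Let $N$ be a finite set of players and let $X=\prod_{i\in N}X_i$. A *generalized game* $(X_i,F_i,P_i)_{i\in N}$ has constraints $F_i:X\to2^{X_i}$ and preferences $P_i:X\to2^X$. Put $F=\prod_iF_i$.

**Definition 4.1.** A profile $x^*\in F(x^*)$ is a *strong Nash equilibrium* if there are no non-empty $S\subseteq N$ and $x_S\in\prod_{i\in S}F_i(x^*)$ such that $(x_S,x^*_{-S})\in P_i(x^*)$ for all $i\in S$.

Following [15] and [3], let $\Phi(x,z)$ be the number of non-empty coalitions $S$ such that $(x_S,z_{-S})\in P_i(z)$ for all $i\in S$.

**Theorem 4.1** ([3, Theorem 4.1]). *Suppose that*

*(i) each $X_i$ is a non-empty compact convex subset of a Hausdorff topological vector space;*

*(ii) each $F_i$ has non-empty convex values and open lower sections;*

*(iii) $\Phi$ is 0-diagonally quasi-concave in $x$, and $z\mapsto\{x\in F(z)\mid\Phi(x,z)>0\}$ has open lower sections;*

*(iv) $\{z\in X\mid z\in F(z)\}$ is closed.*

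*Then the game has a strong Nash equilibrium.*

*Proof.* The set $X$ is compact and convex, $F$ has non-empty convex values, and $F^{-1}(y)=\bigcap_iF_i^{-1}(y_i)$ is open. Theorem 2.1 gives $x^*\in F(x^*)$ with $\Phi(\cdot,x^*)\le0$ on $F(x^*)$. If some coalition $S$ had a feasible improving deviation $x_S$, then $x=(x_S,x^*_{-S})$ would lie in $F(x^*)$ and satisfy $\Phi(x,x^*)\ge1$, a contradiction. □

For preferences given by payoffs, $P_i(z)=\{x\mid u_i(x)>u_i(z)\}$, it is asserted in [3, Theorem 4.2] that (iii) may be replaced by continuity and quasi-concavity of the $u_i$. This is false, as a version of the prisoner's dilemma shows.

**Example 4.1.** Take two players with $X_i=[0,1]$, $F_i\equiv[0,1]$, and the smooth concave payoffs

$$u_1(x)=2x_2-x_1^2,\qquad u_2(x)=2x_1-x_2^2.$$

A player with $x_i>0$ gains by switching to $0$, so $(0,0)$ is the only Nash equilibrium. The joint move from $(0,0)$ to $(1,1)$ raises both payoffs from $0$ to $1$. Hence there is no strong Nash equilibrium.

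This game satisfies the hypotheses of [3, Theorem 4.2 and Corollary 4.1], and those of [3, Theorem 4.3] with $X_0=X$. Its constraints are constant, and the map $(-\partial_1u_1,-\partial_2u_2)=2x$ is Lipschitz and strongly monotone with $L=\mu=2$. It therefore satisfies the hypotheses of [3, Theorems 5.2 and 5.3] as well. All five statements are false.

**Remark 4.1.** The proof of [3, Theorem 4.2] selects from a finite set one point that minimizes the deviation payoffs of all players and all coalitions simultaneously. Such a point need not exist. In Example 4.1, let $z=(\tfrac12,\tfrac12)$, where both payoffs equal $\tfrac34$. Then $\Phi((0,0),z)>0$ through the one-player coalitions, and $\Phi((1,1),z)>0$ through the grand coalition. So $\Phi$ is not 0-diagonally quasi-concave, and the example is consistent with Theorem 4.1.

## 5. Concluding Remarks

Theorem 2.1 contains Brouwer's theorem. For a continuous self-map $h$ of a compact convex set $X\subseteq\mathbb R^m$, take $K\equiv X$ and $\varphi(x,z)=\langle h(z)-z,x-z\rangle$, and put $x=h(x^*)$ in (2.1). Proofs of Theorem 2.1 should therefore be compared with their topological input included. If the Fan–Browder theorem is granted, our argument reduces to the known gluing, without Liu's use of [4]. The main saving is in the complete proof, which consists of Lemma 2.1, Lemma 2.2 and the few lines proving Theorem 2.1.

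Compared with the route through Sperner's lemma and KKM, it needs no triangulation, parity induction or passage to finer meshes. Compared with the route through Rogers's proof [10] of Brouwer's theorem, or Krylov's recent one [16], it needs no retraction onto a sphere, no approximation of a continuous self-map by smooth ones, and no transfer from a ball to a polytope. Compared with Lax's derivation [11] of the integral formula, it needs no cofactor identity or integration by parts, since facts (A)–(C) take their place.

## Appendix 1

*Proof of Theorem 2.3.* Necessity: If $x^*$ is a solution, take $D=\{x^*\}$. Then (a) is vacuous, and (b) holds with $\sigma$ constant.

Sufficiency: We pull an open cover back to a simplex, as is usual in KKM theory. Suppose that no point of $D$ is a solution. For $x\in X$, let $O_x$ be the interior in $D$ of $\{z\in D\mid\varphi(x,z)>0\}$. These sets cover $D$ by (a), so finitely many of them, $O_{x^0},\dots,O_{x^n}$, already do.

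Take $\sigma$ from (b). Apply Lemma 2.2 to $Y=\Sigma_n$, with $U_{e_i}=\sigma^{-1}(O_{x^i})$ and with $U_y=\emptyset$ when $y$ is not a vertex. This gives $\lambda\in\operatorname{co}\{e_i\mid\sigma(\lambda)\in O_{x^i}\}$. Hence $\varphi(x^i,\sigma(\lambda))>0$ whenever $\lambda_i>0$, contrary to (b). □

## References

[1] K. Fan, A minimax inequality and applications, in: O. Shisha (ed.), Inequalities III, pp. 103–113, Academic Press, 1972.

[2] V. Scalzo, Existence of doubly strong equilibria in generalized games and quasi-Ky Fan minimax inequalities, J. Math. Anal. Appl. 514 (2022), 126258.

[3] J. Liu, Variational inequalities, Ky Fan minimax inequality, and strong Nash equilibria in generalized games, J. Nonlinear Var. Anal. 8 (2024), 249–264.

[4] N. C. Yannelis, N. D. Prabhakar, Existence of maximal elements and equilibria in linear topological spaces, J. Math. Economics 12 (1983), 233–245.

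[5] F. E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968), 283–301.

[6] M. Castellani, M. Giuli, M. Pappalardo, A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces, J. Optim. Theory Appl. 179 (2018), 53–64.

[7] J. Cotrina, A. Hantoute, A. Svensson, Coerciveness condition for quasi-equilibrium problems, arXiv:1901.09116 (2019).

[8] N. X. Hai, P. Q. Khanh, Existence of solutions to general quasiequilibrium problems and applications, J. Optim. Theory Appl. 133 (2007), 317–327.

[9] J. Milnor, Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem, Amer. Math. Monthly 85 (1978), 521–524.

[10] C. A. Rogers, A less strange version of Milnor's proof of Brouwer's fixed-point theorem, Amer. Math. Monthly 87 (1980), 525–527.

[11] P. D. Lax, Change of variables in multiple integrals, Amer. Math. Monthly 106 (1999), 497–501.

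[12] L. Báez-Duarte, Brouwer's fixed-point theorem and a generalization of the formula for change of variables in multiple integrals, J. Math. Anal. Appl. 177 (1993), 412–414.

[13] M. R. Baye, G. Tian, J. Zhou, Characterizations of the existence of equilibria in games with discontinuous and non-quasiconcave payoffs, Rev. Economic Stud. 60 (1993), 935–948.

[14] J. C. Hou, Characterization of the existence of a pure-strategy Nash equilibrium, Appl. Math. Lett. 22 (2009), 689–692.

[15] V. Scalzo, Existence of strong equilibrium in discontinuous games, J. Math. Anal. Appl. 491 (2020), 124247.

[16] N. V. Krylov, On a new proof of the key step in the proof of Brouwer's fixed point theorem, arXiv:2502.11311 (2025).
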